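# Online min-sum bin packing with release dates: a scalable algorithm for squares and an exponential barrier for boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study min-sum bin packing when items arrive over time. One unit bin leaves at each step, and the objective is the total time between the release and the departure of the items. Items are unweighted and are packed parallel to the axes, without rotation. No online algorithm has a bounded competitive ratio, even for squares, so we ask how many bins per step are needed to obtain one. For squares, and for hypercubes of any fixed dimension, an arbitrarily small surplus suffices. For every $\varepsilon>0$, we give a deterministic polynomial-time online algorithm that uses $1+\varepsilon$ bins per step on average, without enlarging them. Its competitive ratio depends only on $\varepsilon$ and the dimension. The same holds for boxes of bounded aspect ratio, with a ratio that also depends on this bound and with no guarantee on the running time. It fails for arbitrary rectangles. For arbitrary $d$-dimensional boxes, $2^{\Theta(d)}$ bins per step are necessary and sufficient. The lower bounds hold for randomized algorithms with unlimited computation.

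## 1 Introduction

In the Bin Packing Problem, a solution is judged by the number of bins it uses. When the bins are the successive trips of a vehicle or the successive sheets of a cutting machine, it also matters how long each item waits. Min-sum bin packing models this by charging each item the index of its bin. Saraiva and Schouery (2023) began the study of its geometric form, and obtained a PTAS for square items.

That model assumes that all items are present at the start. In the applications that motivate it, orders keep arriving while earlier ones are served, and the delay of an order counts from its arrival. We study this setting. In one dimension it is the batch-scheduling problem $1|p\text{-batch},s_j,r_j,p_j=1|\sum F_j$, where $F_j$ is the flow time of job $j$.

Release dates change the effect of a wasted bin. Without them, inserting a bin at position $1/\varepsilon$ multiplies the cost by at most $1+\varepsilon$. With them, it can create a backlog that never disappears. We therefore give the online algorithm *speed* $\sigma$, meaning $\sigma$ bins per step on average, and compare it with an optimal solution of speed $1$. A family of algorithms is *scalable* if it has a bounded competitive ratio at every speed $1+\varepsilon$.

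We show that the required speed depends on the shape of the items.

- Squares, and hypercubes of any fixed dimension, admit a scalable polynomial-time algorithm. Boxes of fixed dimension and bounded aspect ratio admit a scalable algorithm if running time is ignored (Theorem 1).
- Arbitrary rectangles admit no scalable algorithm, and arbitrary $d$-dimensional boxes require speed $2^{\Theta(d)}$ (Theorem 2).

A scalable algorithm must meet two conflicting needs. Large items should be collected before they are packed, since otherwise too much space is lost. Small items may be far more numerous, so they should leave quickly, through the gaps between large ones. Our algorithm prepares packings of large items in advance and stores them in queues, according to the free space they leave. The queue lengths decide which packings leave, which ones are prepared next, and for how long items are collected.

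Section 2 reviews related results. Section 3 defines the problem and shows that extra speed is necessary for squares. Section 4 gives the scalable algorithm, Section 5 treats arbitrary boxes, and Section 6 lists open questions.

## 2 Previous work

Without release dates, one-dimensional min-sum bin packing has a PTAS, both with weights (Epstein and Levin 2008) and without them (Epstein et al. 2018). For squares, Saraiva and Schouery (2023) give a PTAS and a fast constant-factor approximation. We know of no earlier competitive analysis of total flow time for bins of two or more dimensions.

The closest result is by Fox and Korupolu (2013), in the speed augmentation model of Kalyanasundaram and Pruhs (2000). They consider one-dimensional capacities and allow weights, processing times and preemption. They obtain a constant ratio with speed $1.75$, or with speed $1+\varepsilon$ together with capacity $1+\varepsilon$. Extra capacity allows sizes to be rounded to finitely many values, which is not possible in our setting. For jobs of equal length, Vaze (2024) shows that the ratio is unbounded without augmentation and that doubling the capacity suffices.

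Im et al. (2018) introduced scheduling under general polyhedral constraints. Chen et al. (2024) give scalable algorithms for constraints with a substitutes property. Bin packing lacks this property, since items that fill a bin together are complements. Lower bounds on the speed needed for general polytopes appear in Im et al. (2018), for non-clairvoyant algorithms, and in arXiv:2612.44681. Those bounds concern abstract constraints, whereas ours must be realized by boxes in few dimensions.

With random arrivals, the one-dimensional model was studied by Coffman and Stolyar (2001) and by Shah and Tsitsiklis (2008). We make no assumption on the arrivals.

We use several known ideas. Our dispatching rule is a form of the MaxWeight rule of Tassiulas and Ephremides (1992), and serving arrivals in batches is also standard in queueing theory. The analysis of small items follows the marginal-cost arguments of Chadha et al. (2009) and Anand et al. (2012). We use shelf packings (Meir and Moser 1968; Coffman et al. 1980), linear grouping (Fernandez de la Vega and Lueker 1981), the removal of a range of medium sizes (Bansal et al. 2006), and conservative scales (Fekete and Schepers 2004).

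## 3 Definitions and preliminaries

An instance is a list of $n$ items. Item $i$ is a $d$-dimensional box with rational sides in $(0,1]$, volume $v_i$, and release date $r_i\in\{1,2,\dots\}$. Its *size* is its longest side, and its *aspect ratio* is its longest side divided by its shortest. Bins are unit cubes. Items are packed by translation, with disjoint interiors.

A solution of speed $\sigma\ge1$ dispatches at most $\lfloor\sigma t\rfloor-\lfloor\sigma(t-1)\rfloor$ bins at step $t$. If item $i$ leaves at step $t\ge r_i$, its cost is $t-r_i+1$. We write $\mathrm{OPT}$ for the least total cost at speed $1$, so $\mathrm{OPT}\ge n$. Square items with $r_i=1$ give the problem of Saraiva and Schouery.

An online algorithm learns of an item at its release date, and need not choose its position before dispatching it. The algorithm is *$c$-competitive* if its expected cost is at most $c\cdot\mathrm{OPT}$ on every instance. The *speed threshold* of a class of items is the infimum of the speeds at which some online algorithm has a bounded ratio. All our lower bounds use random instances, so they apply to randomized algorithms.

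**Lemma 1.** *For squares, no online algorithm of speed $1$ has a bounded competitive ratio. At speed $1+\varepsilon$, the ratio is $\Omega(1/\varepsilon)$.*

*Proof.* Let $\varepsilon\ge0$, and let $\ell$ be a positive integer with $64\varepsilon\ell\le1$. At step $1$, release $3\ell$ squares of side $0.6$ and $12\ell$ of side $0.45$. At step $3\ell+1$, toss a fair coin. On heads, release $9\ell$ squares of side $0.4$ and let $T=6\ell$. On tails, release $4\ell$ squares of side $0.55$ and let $T=7\ell$. Finally, release one unit square at each of the steps $T+1,\dots,T+\ell^2$.

On heads, an offline solution first dispatches the squares of side $0.45$, four per bin. On tails, it first dispatches those of side $0.6$. In both cases it then packs one square larger than $1/2$ with three smaller ones per bin, and nothing is waiting after step $T$. Hence $\mathrm{OPT}\le169\ell^2$.

Suppose that the algorithm dispatches $x\le3\ell$ squares of side $0.6$ before the toss. Each is alone in its bin. On heads, the first $24\ell$ items therefore need at least $T+D$ bins, where $D=3x/4$. On tails, there are $T$ non-unit squares larger than $1/2$, and at least $D=3\ell-x$ of the bins available before the toss contain none of them.

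In either case, for $1\le j\le\ell^2$, at least $D-\varepsilon(T+j)\ge D-\ell/8$ items are waiting after step $T+j$. Since $\mathbb E[D]\ge9\ell/8$, the expected cost is at least $\ell^3$. The ratio is thus at least $\ell/169$. ∎

We also need two standard facts about shelf packings.

**Lemma 2.** *(a) Boxes of size at most $\gamma\le1$ and total volume at most $1-2(d-1)\gamma$ fit in one bin. (b) Arbitrary items of total volume at most $2$ fit in $7^d$ bins. Both packings can be found in polynomial time for fixed $d$.*

*Proof.* Next Fit packs one-dimensional items of total length $x$ into at most $2x+1$ bins. Both claims are then clear for $d=1$, and we proceed by induction.

Call the last side of a box its height, and the projection on the other axes its base. Sort the boxes by non-increasing height, and cut the list into maximal consecutive groups of base volume at most $a$, where $a>\gamma$. Every group but the last has base volume greater than $a-\gamma$, and all its boxes are at least as tall as those of the next group. If $V$ is the total volume, the maximum heights of the groups therefore add up to at most $\gamma+V/(a-\gamma)$.

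For (a), take $a=1-2(d-2)\gamma$. By induction, each group forms one shelf. Since $V\le a-2\gamma$, the shelves have total height at most $1$.

For (b), take $\gamma=1$ and $a=2$. Each group forms at most $7^{d-1}$ shelves, so the total height is at most $3\cdot7^{d-1}$. Next Fit stacks the shelves into at most $6\cdot7^{d-1}+1\le7^d$ bins. ∎

## 4 A scalable algorithm

Fix $d$, an integer $\alpha\ge1$, and $\varepsilon\in(0,1/2]$. In this section, all items have aspect ratio at most $\alpha$. Define the constants

$$N=\left\lceil\frac{7^d+2}{\varepsilon}\right\rceil,\qquad m=N+7^d+1,\qquad \eta=\frac1{18d\alpha N},$$

$$\mu=\eta^{2/\eta},\qquad k=(\alpha/\mu)^d,\qquad K=(\eta/\mu)^d.$$

An item is *small* if its size is at most $\mu$, and *large* otherwise. A bin holds at most $k$ large items.

Divide the bin into $K$ cubic *cells* of side $\mu/\eta$. For $\tau\in\{0,\dots,K\}$, a *load of type $\tau$* is a set of large items that can be packed in one bin while leaving at least $\tau$ cells free. A subset of such a load is again a load of type $\tau$, and a single large item is a load of type $0$. The *room* of type $\tau$ is

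$$c_\tau=(1-2d\eta)\,\tau/K.$$

Note that $1/2\le c_K\le1$.

**Observation 1.** *Items of size at most $\eta g$ can be packed into cubes of side $g$ so that every cube but the last holds volume greater than $(1-(2d-1)\eta)g^d$. In particular, for $\tau\ge1$, any small items of total volume at most $c_\tau+\mu^d$ can be added to a load of type $\tau$.*

*Proof.* Move to a new cube only when the volume in the current one would exceed $(1-2(d-1)\eta)g^d$. Each item has volume at most $\eta g^d$, and Lemma 2(a) packs each cube. For the second claim, take $g=\mu/\eta$ and use $\mu^d\le\eta/K$. ∎

We group the steps into *rounds* of $N$ steps. At the end of each round, the algorithm selects $m+1$ bins. It dispatches them during the next round, which offers at least $\lfloor(1+\varepsilon)N\rfloor\ge m+1$ bins. For the rest of this section, $t$ denotes a round and $a_i$ is the round in which item $i$ is released. An item selected in round $t$ costs at most $2N(t-a_i+1)$.

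Large items first wait in a *pool*, which is occasionally partitioned into loads. Each load joins a queue for its type. Small items are treated as a fluid. Just before the selection in round $t$, let $Q_\tau(t)$ be the number of loads in queue $\tau$, and let $W(t)$ be the fractional number of small items left, defined in Section 4.2. The algorithm chooses a type $\tau$ attaining

$$\beta(t)=\max_\tau\bigl(Q_\tau(t)+c_\tau W(t)\bigr).\tag{1}$$

Each of the $m+1$ bins receives a load from queue $\tau$, if one remains, and up to $c_\tau$ units of the fluid.

### 4.1 Medium items

We first bring an optimal solution into a similar form. A set of items is *regular of type $\tau$* if its large items form a load of type $\tau$ and its small items have volume at most $c_\tau$.

**Lemma 3.** *The items of any $N$ feasible bins can be partitioned into $m$ regular sets, some possibly empty.*

*Proof.* We show that one bin becomes regular after discarding volume at most $9d\alpha\eta$.

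There is a $j\in\{1,\dots,1/\eta\}$ for which the items of size in $(\eta^{2j},\eta^{2j-2}]$ have volume at most $\eta$. Discard these *medium* items, and keep all larger items in place. Let $R$ be the set of items of size at most $\eta^{2j}$.

Consider the grid of side $g=\eta^{2j-1}$, whose cubes are unions of cells. Every side of a kept item exceeds $g/(\alpha\eta)$. Hence the grid cubes meeting its interior have at most $(1+2\alpha\eta)^d\le1+4d\alpha\eta$ times its volume. If $F$ is the total volume of the free grid cubes, then $R$ has volume at most $F+4d\alpha\eta$.

Discard items from $R$ until it is empty or has volume at most $(1-2d\eta)F-g^d$. Including the medium items, the discarded volume is at most $(4d\alpha+2d+3)\eta\le9d\alpha\eta$.

If $R$ is now empty, the kept items are regular of type $0$. Otherwise, let $V_L$ and $V_S$ be the volumes of the large and small items of $R$. By Observation 1, the large ones fit in grid cubes of total volume at most $V_L/(1-2d\eta)+g^d\le F$. The volume $F'$ of the cubes that remain free satisfies

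$$(1-2d\eta)F'\ge(1-2d\eta)F-V_L-g^d\ge V_S.$$

Thus the remaining items are regular of type $KF'$.

Over $N$ bins, the discarded volume is at most $1/2$. The discarded small items form one regular set of type $K$. By Lemma 2(b), the discarded large items form $7^d$ regular sets of type $0$. ∎

Apply Lemma 3 to each round of an optimal solution, and call the result the *reference solution*. Let $\tau(t,1),\dots,\tau(t,m)$ be the types of its sets in round $t$, and let $b_i$ be the round in which it dispatches item $i$. Then

$$\sum_i(b_i-a_i+1)\le\mathrm{OPT}.\tag{2}$$

### 4.2 Small items

Each released small item $i$ has a remaining fraction $x_i$, initially $1$, and $W=\sum_i x_i$. Decreasing $x_i$ by $y$ uses volume $yv_i$. To *serve* volume $c$, we process the items with $x_i>0$ in non-decreasing order of $v_i$, decreasing each fraction to zero. We stop, possibly in the middle of an item, when volume $c$ has been used or all fractions are zero.

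For each bin of type $\tau$, the algorithm serves volume $c_\tau$. An item is physically placed in the bin in which its service begins. Among the items placed in a bin, all but the last are served there completely. Their volume is thus at most $c_\tau+\mu^d$, and there are none if $\tau=0$. By Observation 1, the bin is feasible. Also, the number of small items not yet placed is at most $W$.

Define the potential

$$\Psi=\frac12\sum_{i,j}x_ix_j\min(v_i,v_j).$$

A superscript $+$ denotes a value just after the $m+1$ bins of a round have been selected.

**Lemma 4.** *(a) Over the whole execution, releases increase $\Psi$ by at most*

$$\sum_t\sum_{h=1}^m c_{\tau(t,h)}W(t)+(m+1)\,\mathrm{OPT}.$$

*(b) If type $\tau$ is chosen in round $t$, the selection decreases $\Psi$ by at least $(m+1)c_\tau W^+(t)$.*

*Proof.* For a small item $j$, let $G_j(t)=\sum_i x_i\min(v_i,v_j)$, evaluated just before the selection in round $t$. The releases of round $t$ increase $\Psi$ by at most $\sum_{j:a_j=t}G_j(t)$.

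A round serves volume at most $m+1$, so it decreases $G_j$ by at most $m+1$. Releases do not decrease $G_j$. Therefore

$$G_j(a_j)\le G_j(b_j)+(m+1)(b_j-a_j)\le v_jW(b_j)+(m+1)(b_j-a_j).$$

The small items with $b_j=t$ have volume at most $\sum_h c_{\tau(t,h)}$. Summing over $j$ and using (2) proves (a).

For (b), let $y_j=x_j-x_j^+$. Whenever $y_j>0$ and $x_i^+>0$, we have $v_j\le v_i$. So $\Psi$ decreases by at least

$$\sum_{i,j}y_jx_i^+\min(v_i,v_j)=W^+(t)\sum_jy_jv_j.$$

If $W^+(t)>0$, all the available volume was used, and the last sum equals $(m+1)c_\tau$. ∎

### 4.3 Large items

Let $\kappa=km$ and $A=16\kappa^2$. The algorithm divides the rounds into consecutive *epochs*. If the longest queue has $M$ loads when an epoch begins, the epoch lasts $\lfloor M/A\rfloor+1$ rounds.

The large items released during the epoch form the pool $X$. After the selection in the last round of the epoch, $X$ is partitioned into nonempty loads, which join their queues. The *price* of a load of type $\tau$ is the length of queue $\tau$ just before this partition. Queues do not grow during an epoch, so every price is at most $M$. Let $P^*$ be the least total price of a partition of $X$.

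**Lemma 5.** *A partition of price at most $P^*+M|X|/A$ can be computed. For hypercubes, this takes polynomial time.*

*Proof.* To test whether at most $k$ items form a load of type $\tau$, guess the free cells. For each pair of items, and for each item and free cell, guess a separating axis and their order along it. Each guess gives a system of linear inequalities, and the number of guesses is constant. Exhaustive search therefore finds a partition of price $P^*$.

For hypercubes, use exhaustive search if $|X|<A$. Otherwise, sort $X$ by non-increasing size and cut it into at most $2A$ consecutive groups of $\lfloor|X|/A\rfloor$ items, the last possibly smaller. Make each item of the first group a load of type $0$, at total price at most $M|X|/A$. Round every other item up to the largest size in its group.

Each rounded item can take the place of a distinct original item of the preceding group. Hence the rounded items have a partition of price at most $P^*$. They have constantly many sizes, so they form only constantly many different loads. We find their cheapest partition by enumerating the multiplicities of these loads. ∎

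The algorithm uses the partition of Lemma 5. Define a second potential $\Phi=\frac12\sum_\tau Q_\tau^2$, and let $B=\sum_t\beta(t)$. This sum is finite. Indeed, every epoch ends, and a round with $\beta(t)>0$ removes a load, serves volume at least $c_1$, or exhausts the fluid.

The next lemma explains the length of an epoch. It is long enough to make the effect of its boundary affordable, and short enough for the prices to remain useful.

**Lemma 6.** *There is a quantity $E\le B/2+O(\kappa^5)\,\mathrm{OPT}$ with the following properties. The partitions increase $\Phi$ by at most*

$$\sum_t\sum_{h=1}^mQ_{\tau(t,h)}(t)+E$$

*in total, and the items spend at most $E$ rounds in the pool in total.*

*Proof.* Consider an epoch $e$ with $X\ne\emptyset$. Let $u=M/A$, so its length $\ell$ satisfies $u<\ell\le u+1$. Let $z$ be the number of items of $X$ that the reference solution dispatches after the epoch. The reference solution dispatches at most $\kappa$ large items per round. Thus $|X|$ and $\ell$ are both at most $\kappa(u+1)+z$, and

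$$\max\{|X|^2,\ |X|\ell\}\le3(\kappa^2u^2+\kappa^2+z^2).\tag{3}$$

One partition of $X$ intersects $X$ with the reference sets of the epoch and puts the other $z$ items in separate loads. The price of type $\tau$ is at most $Q_\tau(t)$ for every round $t$ of the epoch. Hence

$$P^*\le\sum_{t\in e}\sum_{h=1}^mQ_{\tau(t,h)}(t)+Mz.$$

Adding $\nu_\tau$ loads to each queue $\tau$ increases $\Phi$ by their total price plus $\frac12\sum_\tau\nu_\tau^2$, and the latter term is at most $|X|^2/2$. By Lemma 5, the increase exceeds the double sum above by at most

$$Auz+u|X|+\tfrac12|X|^2\le u^2+|X|^2+\tfrac12A^2z^2.$$

By (3), both this excess and the time $|X|\ell$ spent in the pool are at most

$$E_e=4\kappa^2u^2+3\kappa^2+A^2z^2.$$

Let $E$ be the sum of $E_e$ over the epochs with nonempty pool. We bound its three parts.

Before the selection in the last round of $e$, the initially longest queue loses at most $(m+1)u\le M/2$ loads. So $\beta(t)\ge M/2$ throughout the epoch, and

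$$\sum_{t\in e}\beta(t)\ge uM/2=8\kappa^2u^2.$$

The first terms therefore add up to at most $B/2$. The second terms add up to at most $3\kappa^2n$.

Finally, the $z$ postponed items leave the reference solution at a rate of at most $\kappa$ per round. They contribute at least $\sum_{j=1}^zj/\kappa\ge z^2/(2\kappa)$ to (2). Different epochs have disjoint pools, so the third terms add up to at most $2\kappa A^2\,\mathrm{OPT}=512\kappa^5\,\mathrm{OPT}$. ∎

### 4.4 Analysis of the algorithm

We can now state the algorithm in full.

> **Algorithm 1** (executed at the end of each round $t$)
>
> Step 1: Add the new large items to the pool. Set $x_i=1$ for each new small item.
>
> Step 2: Choose a type $\tau$ attaining (1).
>
> Step 3: Prepare $m+1$ bins for the next round. For each one, take a load from queue $\tau$ if there is one, and serve volume $c_\tau$.
>
> Step 4: If the epoch ends, partition the pool by Lemma 5 and add the loads to their queues. Start an epoch of $\lfloor M/A\rfloor+1$ rounds, where $M$ is now the longest queue length.

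**Theorem 1.** *Fix $d$ and $\alpha$. For every $\varepsilon\in(0,1/2]$, Algorithm 1 has speed $1+\varepsilon$ and competitive ratio $(1/\varepsilon)^{O(1/\varepsilon)}$ for unweighted $d$-dimensional boxes of aspect ratio at most $\alpha$. For hypercubes, and in particular for squares, it runs in polynomial time per step for fixed $\varepsilon$.*

*Proof.* Let $\tau$ be the type chosen in round $t$. If $Q_\tau^+(t)>0$, exactly $m+1$ loads were removed. In any case, the selection decreases $\Phi$ by at least $(m+1)Q_\tau^+(t)$. By Lemma 4(b), it decreases $\Phi+\Psi$ by at least

$$(m+1)\bigl(Q_\tau^+(t)+c_\tau W^+(t)\bigr)\ge(m+1)\bigl(\beta(t)-D(t)\bigr),$$

where $D(t)=Q_\tau(t)-Q_\tau^+(t)+W(t)-W^+(t)$. Stored loads are nonempty, so $\sum_tD(t)\le n$.

By (1), we have $Q_{\tau(t,h)}(t)+c_{\tau(t,h)}W(t)\le\beta(t)$ for all $t$ and $h$. Lemmas 4(a) and 6 then show that the total increase of $\Phi+\Psi$ is at most $mB+B/2+O(\kappa^5)\,\mathrm{OPT}$. The potential starts at zero and is never negative. Therefore

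$$(m+1)(B-n)\le\left(m+\tfrac12\right)B+O(\kappa^5)\,\mathrm{OPT},$$

which gives $B=O(\kappa^5)\,\mathrm{OPT}$.

Before the selection in round $t$, at most $W(t)\le\beta(t)/c_K\le2\beta(t)$ small items are unplaced, and the queues contain at most $k(K+1)\beta(t)$ large items. Lemma 6 bounds the time spent in the pool. The cost of the algorithm is thus at most

$$2N\bigl((2+k(K+1))B+E\bigr)=O(NkK\kappa^5)\,\mathrm{OPT}.$$

For fixed $d$ and $\alpha$, we have $\eta=\Theta(\varepsilon)$, which gives the stated ratio. The running time follows from Lemmas 2 and 5. ∎

## 5 Arbitrary boxes

We now remove the bound on the aspect ratio. A box can then be cut into many thin slices. These are expensive to delay, like small cubes, but their bases must still fit exactly. The symbols of Section 4 are not used in this section.

### 5.1 An upper bound

**Lemma 7.** *For arbitrary $d$-dimensional boxes, there is a $1$-competitive online algorithm of speed $7^d$.*

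*Proof.* Regard item $i$ as a job of length $v_i$, released at time $r_i-1$ on a single preemptive machine. Simulate the Shortest Remaining Processing Time rule, which minimizes the number of unfinished jobs at every time (Schrage 1968). At step $t$, dispatch the items whose processing begins in $[t-1,t)$.

No job is released in the interior of this interval, so all these items but the last are completed in it. Their volume is at most $2$, and Lemma 2(b) packs them into $7^d$ bins.

Any solution of speed $1$ gives a schedule for the machine, by processing the items of its $t$-th bin during $[t-1,t)$. Hence, after each step, our algorithm has no more waiting items than an optimal solution. ∎

### 5.2 Rectangles

**Lemma 8.** *For rectangles, no online algorithm of speed $\sigma<49/48$ has a bounded competitive ratio.*

*Proof.* Let $\ell=L^2$ for a large integer $L$, and choose rationals $1/12>\lambda_1>\dots>\lambda_\ell>1/13$. The instance has $\ell$ consecutive stages.

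At the start of stage $p$, release $2\ell$ *columns* of width $3\lambda_p$ and $3\ell$ columns of width $2\lambda_p$, all of height $1$. Their *values* are $3$ and $2$. At each step of the stage, release $\ell$ *strips* of width $1-g\lambda_p$ and height $1/\ell$. The first phase of the stage has $\ell$ steps with $g=6$. A fair coin then decides whether the second phase has $2\ell$ steps with $g=3$, or $3\ell$ steps with $g=2$.

There are $T\le4\ell^2$ steps. The total value of the columns is $12\ell^2$, which is also the sum of $g$ over all steps. An offline solution dispatches every strip immediately, with columns of value $g$ in the second phase and the other columns in the first. Thus $\mathrm{OPT}=O(\ell^3)$.

Suppose that an algorithm has expected cost $O(\ell^3)$. The estimates below are in expectation, as $L\to\infty$.

Call a strip *late* if it leaves after its phase. Strips released in the last $L$ steps of their phases have total height $2L\ell$. Every other late strip costs at least $L$. So the late strips have total height $o(\ell^2)$. Similarly, only $o(\ell^2)$ columns leave after step $T'=T+L\ell$.

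Give each phase one mark per step. Assign these marks, one per bin, to the earliest bins containing a strip of that phase that is not late. Strips are wider than $1/2$, so a bin holds strips of total height at most $1$. Hence only $o(\ell^2)$ marks remain unused.

Any bin holds value at most $12$. A marked bin holds value at most $g$, since $(g+1)/13>g/12$. Call it *wasteful* if it holds less than $g$. Up to step $T'$, there are at most $4(\sigma-1)\ell^2+o(\ell^2)$ unmarked bins. Counting the dispatched value shows that there are at most $48(\sigma-1)\ell^2+o(\ell^2)$ wasteful bins.

Columns of earlier stages are wider per unit of value. A marked bin that is not wasteful therefore contains only columns of the current stage. In the first phase of a stage, suppose that $a$ such bins contain two columns of value $3$, and $b$ contain three columns of value $2$. The other $\ell-a-b$ marks of this phase are unused or on wasteful bins. In the second phase, the same is true of at least $2a$ marks if $g=3$, and of at least $3b$ marks if $g=2$.

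The coin is independent of $a$ and $b$, so each stage has at least $\ell$ such marks in expectation. Hence $\ell^2\le48(\sigma-1)\ell^2+o(\ell^2)$, and $\sigma\ge49/48$. ∎

### 5.3 Boxes of high dimension

We start with a special case of the conservative scales of Fekete and Schepers (2004).

**Observation 2.** *Consider a packing of boxes whose sides all exceed $1/3$. Assign a number $f_c(u)\in(0,1]$ to each box $u$ and axis $c$. Suppose that $f_c(u)+f_c(u')\le1$ whenever the sides of two boxes $u,u'$ on axis $c$ add up to at most $1$. Then $\sum_u\prod_cf_c(u)\le1$.*

*Proof.* The interior of the projection of $u$ on axis $c$ contains $1/3$ or $2/3$. Replace the projection by $[0,f_c(u)]$ if its interior contains $1/3$, and by $[1-f_c(u),1]$ otherwise. Two boxes separated on axis $c$ go to opposite ends and remain separated. The new boxes thus form a packing, whose volume is at most $1$. ∎

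Let $q$ and $\sigma$ be positive integers with

$$\sigma\le\frac{(9/8)^{9q/2}}{4(9q+1)}.\tag{4}$$

We construct a random instance of dimension $18q+1$. The last side of a box is its *height*, and the other sides form its *base*. The *mass* of a set of boxes is the sum of their heights.

Split the base axes into two *halves* of $9q$ axes each. Let $s_1,\dots,s_H\in\{-1,1\}^{18q}$ be the vectors with exactly $q$ negative entries in each half, so $H=\binom{9q}{q}^2$. We call their indices *levels*. Each level has its own corner of the bin and its own time scale. An offline solution will serve all levels at every step, while a box that misses its turn will be hard to combine with other such boxes.

Let $L$ be a large integer, and put

$$m=2\sigma4^q,\qquad T_i=(mL^2)^i,\qquad T=T_{H+1}.$$

For $1\le i\le H+1$, cut the steps $1,\dots,T$ into *periods* of level $i$, each of length $T_i$. Cut each period into $m$ equal *phases*. A phase of level $i+1$ then consists of $L^2$ periods of level $i$.

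Consider the $p$-th period of a level $i\le H$. For each *colour* $j\in\{1,\dots,m\}$, define its *demand* $z\in\mathbb Z^{18q}$ by

$$z_c=\begin{cases}-(2m+1)p+j&\text{if $c$ is in the first half,}\\-(2m+1)p-j&\text{if $c$ is in the second half.}\end{cases}$$

The period draws a *secret* colour, uniformly and independently of the other periods. Its first phase gets the secret colour, and the other phases get the remaining colours in increasing order.

For each step $t$ of the period, we define a *supply* vector $y_i(t)$. In the first phase, all its entries are $-(2m+1)p+m$. In any other phase, it is the demand of the colour of that phase. Thus the supply is always at least the demand of the current colour, and during the first phase it does not depend on the secret.

Put $\eta_i=(60mHT)^{i-H-1}$. At the first step $t$ of the period, release $T_H/m$ boxes of each colour. They have height $T_i/T_H$. If their colour has demand $z$, their side on base axis $c$ is

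$$\frac12+s_{i,c}\Bigl(\frac1{12}+\sum_{l=i+1}^{H}\eta_l\,s_{l,c}\,y_{l,c}(t)\Bigr)+\eta_i\Bigl(z_c-\frac12\Bigr).\tag{5}$$

Each colour of the period has mass $T_i/m$, and each level has total mass $T$.

All the numbers $|y_{l,c}(t)|$ and $|z_c-\frac12|$ are less than $5mT$. So a term of (5) with factor $\eta_l$ has absolute value less than $\eta_{l+1}/(12H)$. In particular, the side lies in $(1/3,1/2)$ if $s_{i,c}=-1$, and in $(1/2,2/3)$ if $s_{i,c}=1$.

A box of level $i$ is *current* from its release until the end of the phase of level $i+1$ in which it was released. It is *late* if it is dispatched after that.

**Lemma 9.** *Let two boxes of levels $l>i$ be current at step $t$, and let $z$ be the demand of the box of level $l$. If $s_{l,c}\ne s_{i,c}$, their sides on axis $c$ add up to at most $1$ if and only if $z_c\le y_{l,c}(t)$. Moreover, $\mathrm{OPT}\le HTT_H$.*

*Proof.* While a box is current, the supplies of all higher levels remain constant. We can therefore evaluate (5) at step $t$ for both boxes. The terms of levels above $l$ cancel, and the two sides add up to

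$$1+\eta_l\Bigl(z_c-y_{l,c}(t)-\frac12\Bigr)+\rho,\qquad|\rho|<\frac{\eta_l}{12}.$$

The first claim follows because $z_c-y_{l,c}(t)$ is an integer.

For the second claim, at each step and for each level $i$, take $T_H/T_i$ boxes of the ongoing period, in the colour of the ongoing phase. Stack them to height $1$ in the corner of the base given by $s_i$. Any two stacks lie at opposite ends of some axis, and the first claim shows that they do not overlap.

Every box leaves within its period. A box of level $i$ thus costs at most $T_i$, which is $T_H$ per unit of mass. The total mass is $HT$. ∎

Call a box *secret* if it has the secret colour of its period. A secret box is *early* if it leaves in the first phase of its period. It is *stale* if it is neither early nor late.

**Lemma 10.** *In any bin, the boxes of one level have mass at most $4^q$, and the stale boxes have mass at most $H/(4m\sigma)$.*

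*Proof.* The boxes whose interiors meet a horizontal hyperplane have bases with disjoint interiors. It suffices to bound the number of relevant boxes meeting each such hyperplane, and then integrate over the height.

For the boxes of level $i$, apply Observation 2 with $f_c=1/2$ if $s_{i,c}=-1$, and $f_c=1$ otherwise. Each product is $4^{-q}$, which proves the first bound.

Now let $t$ be the step at which the bin leaves, and consider a stale box of level $i$ and demand $z$. If $t$ lies in the period of the box, the ongoing phase has a different colour. Then $z_c>y_{i,c}(t)$ on every axis of one half. If $t$ lies in a later period, this inequality holds on both halves. We say that the box is *blocked* on any half where it holds.

Take the stale boxes blocked on a given half. On an axis of this half, the sides of two of them add up to at most $1$ only if both signs are negative. Indeed, two positive sides both exceed $1/2$. Opposite signs imply different levels, and are excluded by Lemma 9.

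We may therefore apply Observation 2 with these values:

| | negative sign | positive sign |
|---|---|---|
| blocked half | $1/2$ | $1$ |
| other half | $1/9$ | $8/9$ |

Each product equals $2^{-q}P$, where $P=(1/9)^q(8/9)^{8q}$. Counting both halves, at most $2^{q+1}/P$ stale boxes meet the hyperplane.

The binomial distribution with parameters $9q$ and $1/9$ has mode $q$, so $\binom{9q}{q}P\ge1/(9q+1)$. Since $1/P=8^q(9/8)^{9q}$, condition (4) gives

$$HP\ge\frac{8^q(9/8)^{9q}}{(9q+1)^2}\ge16\sigma^28^q=4m\sigma\,2^{q+1}.$$

This is the second bound. ∎

**Lemma 11.** *Under condition (4), no online algorithm of speed at most $\sigma$ has a bounded competitive ratio for boxes of dimension $18q+1$.*

*Proof.* The algorithm dispatches at most $\sigma$ bins per step. The secret boxes have total mass $HT/m$, and each is early, stale or late.

Consider a period of level $i$. By Lemma 10, the boxes of this period dispatched in its first phase have mass at most $\sigma4^qT_i/m=T_i/2$. The input up to the end of that phase is independent of the secret colour of the period. The expected secret mass among these boxes is therefore at most $T_i/(2m)$. Summing over all periods, the expected early mass is at most $HT/(2m)$.

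Stale boxes leave by step $T$, so Lemma 10 bounds their mass by $HT/(4m)$. It follows that the expected late mass is at least $HT/(4m)$.

For each level $i$, consider the boxes released in the last $L$ periods of a phase of level $i+1$. Over all levels, they have mass $HT/L$. Any other late box of level $i$ costs at least $LT_i$, which is $LT_H$ per unit of mass. The expected cost is thus at least

$$\left(\frac{HT}{4m}-\frac{HT}{L}\right)LT_H=\left(\frac L{4m}-1\right)HTT_H.$$

By Lemma 9, the competitive ratio is at least $L/(4m)-1$, and $L$ is arbitrary. ∎

**Theorem 2.** *For every $d\ge2$, the speed threshold of unweighted $d$-dimensional boxes, packed without rotation, lies between $49/48$ and $7^d$. It is also $\Omega\bigl((9/8)^{d/4}/d\bigr)$, and hence it is $2^{\Theta(d)}$. The lower bounds hold for randomized algorithms with unlimited running time.*

*Proof.* The upper bound is Lemma 7. Adding a side of length $1$ to every item does not change which sets fit in a bin, so lower bounds carry over to higher dimensions. Lemma 8 gives the bound $49/48$. For large $d$, apply Lemma 11 with $q=\lfloor(d-1)/18\rfloor$ and the largest integer $\sigma$ satisfying (4). ∎

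## 6 Conclusion

With release dates, the speed threshold of min-sum bin packing is $1$ for hypercubes of every fixed dimension, and exponential in the dimension for arbitrary boxes.

Several questions remain. For squares, the best ratio at speed $1+\varepsilon$ lies between $\Omega(1/\varepsilon)$ and $(1/\varepsilon)^{O(1/\varepsilon)}$, and we do not know whether it is polynomial in $1/\varepsilon$. We have not determined the exact threshold for rectangles or the base of the exponential for boxes. Circles would need a further idea, since small circles cannot be treated as a fluid measured by area.
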